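# The committee machine: Hidden units specialize all together

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase diagram of the committee machine comes from optimizing a replica potential over $K\times K$ overlap matrices. This is usually done under the ansatz that all hidden units are learned equally well. We ask whether a Bayes-optimal student could do better by learning some units and not others. We prove that it cannot, for every $K$ and for general priors and output channels. The maximizers of the potential always have a greatest element in the positive semidefinite order, and this element inherits every symmetry of the teacher. For Gaussian weights it is the only maximizer, except at countably many sample ratios. We deduce the limit law of the overlap without any side information: for the committee machine it is a deterministic two-parameter matrix times a uniformly random permutation. The ansatz nevertheless fails for state evolution. With Gaussian weights, $K\ge3$ and at least 19 samples per weight, there are at least $2^K-K-2$ partially specialized fixed points.

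## 1 Introduction

The committee machine is the standard solvable model of learning with a hidden layer. A teacher with weights $W^*\in\mathbb R^{n\times K}$ labels $m=\lfloor\alpha n\rfloor$ Gaussian inputs by a majority vote,
$$
Y_\mu=\varphi\big(W^{*\top}X_\mu/\sqrt n\big),\qquad \varphi(z)=\operatorname{sign}\Big(\sum_{l=1}^K\operatorname{sign}z_l\Big),\qquad \operatorname{sign}0=0. \tag{1}
$$
With few samples, the student learns only the sum of the $K$ weight vectors. With more it *specializes*, which means that it tells the units apart. Aubin et al. [1] describe this transition by a variational problem over a $K\times K$ overlap matrix $q$.

In practice this problem is restricted to the *committee symmetric* matrices
$$
q=q_d\,I+\frac{q_a}{K}\mathbf 1\mathbf 1^\top . \tag{2}
$$
The restriction appears already in Schwarze's work [2]. It underlies the large-$K$ analyses of [1, 3], and it is one of the two reasons why a recent result on the specialization gap is not stated as a theorem [4].

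The ansatz is not obviously right. The potential is not concave, so its maximizers need not be symmetric. Units with unequal output weights are predicted to be learned one after another [5], and an analogous symmetry breaks in the Potts spin glass [6]. This leads to our question: *can it be optimal to specialize on only some of the interchangeable hidden units?*

## 2 Summary of contributions and related works

Our first contribution is an ordering theorem for the maximizers of the replica potential (Theorem 3.1). It shows that the ansatz (2) is exact, and that the same holds for any other symmetry of a teacher. For order parameters in a lattice, such statements follow from supermodularity [7]. Symmetric matrices do not form a lattice, since two incomparable matrices never have a least upper bound [8]. We add a spatial dimension instead, and slide one maximizer under another. The construction borrows the coupled potential from proofs of threshold saturation [9] and the idea of the sliding method [10]. The closest earlier result we know is the reduction to rank one for the spiked Wigner model with i.i.d. signal entries [11].

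Our second contribution is the limit law of the overlap for the unperturbed posterior (Theorems 3.4 and 4.1). Concentration of matrix overlaps is known after adding side information [12, 13]. Chen and Issa [14] identify the limit for tensor models at almost every nonzero level of side information, and note that the zero level is not covered. For quadratic models over compact groups, the overlap is known to localize near group orbits of maximizers [15]. The case $K=1$ of our model was solved in [16].

Our third contribution is that partially specialized states do exist as fixed points of state evolution (Theorem 4.2). In [1] such points were looked for at $K=2$, and none was found. They exist for every $K\ge3$.

To connect the potential with the posterior we need the replica formula. We make no claim of novelty for the formula, but we include a proof, because the version in [1] cannot be used as it stands. It rests on a convexity property that can fail for $K\ge2$, and its two optimizations must be taken in the other order (Appendix D). The correct order is the one known for matrix and tensor models [13, 17].

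## 3 Main technical results

### 3.1 The model

We write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\prec B$ if it is positive definite. Monotonicity always refers to this order, and $\|\cdot\|$ is the Frobenius norm.

The rows of $W^*$ are i.i.d. with law $P_0$. The inputs $X_\mu\sim\mathcal N(0,I_n)$ are independent, and $Y_\mu\sim P_{\rm out}(\cdot\,|\,W^{*\top}X_\mu/\sqrt n)$. The width $K$ is fixed as $n\to\infty$. We assume throughout:

- **(H1)** $P_0$ has finite fourth moments, and $\rho=\mathbb E[W_0W_0^\top]\succ0$ for $W_0\sim P_0$.
- **(H2)** The labels lie in a finite set $\mathcal Y$, and $P_{\rm out}$ is any measurable kernel.

No noise or smoothness is required. *Gaussian weights* means $P_0=\mathcal N(0,I)$. A *symmetry* is an invertible matrix $\Lambda$ such that $\Lambda W_0\sim P_0$ and $P_{\rm out}(\cdot|\Lambda z)=P_{\rm out}(\cdot|z)$, up to a fixed relabelling of $\mathcal Y$.

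### 3.2 Two auxiliary problems and the potential

In the first problem one observes $Y_0=r^{1/2}W_0+\xi$, where $r\succeq0$ and $\xi\sim\mathcal N(0,I)$. Its free entropy is
$$
\psi(r)=\mathbb E\ln\int dP_0(w)\,e^{Y_0^\top r^{1/2}w-\frac12w^\top rw}.
$$
The second problem depends on $q\in\mathcal S(\rho)=\{q:0\preceq q\preceq\rho\}$. Let $\omega\sim\mathcal N(0,q)$, $Z=\omega+(\rho-q)^{1/2}\xi$ and $Y\sim P_{\rm out}(\cdot|Z)$. Set
$$
p_q(y|\omega)=\mathbb E_\xi P_{\rm out}(y|Z),\qquad \Psi(q)=\mathbb E\ln p_q(Y|\omega)=-H(Y|\omega).
$$
The replica potential and the state evolution map of [1] are
$$
f_{\rm RS}(q,r)=\psi(r)+\alpha\Psi(q)-\tfrac12\operatorname{Tr}(rq),\qquad \mathsf{SE}(q)=2\nabla\psi\big(2\alpha\nabla\Psi(q)\big).
$$
We eliminate $r$ through $\psi^*(q)=\sup_{r\succeq0}\{\frac12\operatorname{Tr}(rq)-\psi(r)\}\in[0,\infty]$, and add a symmetric field $h$:
$$
\Phi_{\alpha,h}(q)=\alpha\Psi(q)+\tfrac12\operatorname{Tr}(hq)-\psi^*(q),\qquad f(\alpha,h)=\max_{q\in\mathcal S(\rho)}\Phi_{\alpha,h}(q).
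$$
Let $\mathcal M(\alpha,h)$ be the set of maximizers. The function $f$ is convex. So the set $\mathcal C$ of values $\alpha>0$ at which $f(\cdot,0)$ is not differentiable is at most countable. These are the first-order transitions.

### 3.3 The order of the optimal overlaps

**Theorem 3.1 (Ordering and symmetry).**

1. *Let $0\le\alpha\le\alpha'$ and $0\preceq h\prec h'$. Then $q\preceq q'$ for all $q\in\mathcal M(\alpha,h)$ and $q'\in\mathcal M(\alpha',h')$.*
2. *For all $\alpha\ge0$ and $h\succeq0$, the set $\mathcal M(\alpha,h)$ has a greatest element $q^\star(\alpha,h)$. It is nondecreasing in $(\alpha,h)$, and $q^\star(\alpha,h+\epsilon I)\to q^\star(\alpha,h)$ as $\epsilon\downarrow0$.*
3. *The matrix $q^\star=q^\star(\alpha,0)$ satisfies $\Lambda q^\star\Lambda^\top=q^\star$ for every symmetry $\Lambda$.*
4. *For Gaussian weights and $\alpha\in(0,\infty)\setminus\mathcal C$, it is the only maximizer.*

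The optimization may therefore always be restricted to invariant matrices.

**Remark 3.2 (Continuous labels).** The theorem holds for arbitrary labels with $I(Z;Y)<\infty$, taking $\Psi(q)=I(\omega;Y)$. Indeed, our proof is stable under uniform limits of $\Psi$, and a finite quantization $[Y]$ satisfies $0\le I(\omega;Y)-I(\omega;[Y])\le I(Z;Y)-I(Z;[Y])$. This covers the soft committee machines of [4].

### 3.4 The posterior without side information

Let $\mathcal Z_n=\int\prod_idP_0(w_i)\prod_\mu P_{\rm out}(Y_\mu|w^\top X_\mu/\sqrt n)$ be the normalization of the posterior.

**Proposition 3.3 (Free entropy).** *We have $\frac1n\mathbb E\ln\mathcal Z_n\to f(\alpha,0)=\sup_q\inf_rf_{\rm RS}(q,r)$.*

Let $w$ be a posterior sample and $Q=W^{*\top}w/n$ its overlap with the teacher. Let $\pi=(\pi_y)_{y\in\mathcal Y}$ be the posterior law of the label of a new input.

**Theorem 3.4 (Prediction and overlap).** *Let $\alpha\in(0,\infty)\setminus\mathcal C$.*

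1. *The vector $\pi$ converges in law to $p_{q^\star}(\cdot|\omega)$, where $\omega\sim\mathcal N(0,q^\star)$. This determines the optimal generalization error for every bounded loss.*
2. *For Gaussian weights, $QQ^\top\to(q^\star)^2$ in probability. If moreover $q^\star\succ0$, then $Q$ converges in law to $q^\star\Lambda$, where $\Lambda$ is Haar distributed on*
$$
G=\{\Lambda\in O(K):P_{\rm out}(\cdot|\Lambda z)=P_{\rm out}(\cdot|z)\text{ for a.e. }z\}.
$$

## 4 Full and partial specialization in the committee machine

### 4.1 One transition for all neurons

**Theorem 4.1.** *Consider the model (1) with $K\ge2$ and an exchangeable prior with $\rho=I$, such as Gaussian or binary weights.*

1. *For every $\alpha>0$, the matrix $q^\star$ has the form (2). Its eigenvalues $q_d$ and $q_d+q_a$ are nondecreasing in $\alpha$, and $q_d+q_a>0$.*
2. *There is a finite $\alpha_{\rm spec}$ such that $q_d=0$ for $\alpha<\alpha_{\rm spec}$ and $q_d>0$ for $\alpha>\alpha_{\rm spec}$.*
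3. *For $\alpha\notin\mathcal C$, with $\Pi$ a uniformly random permutation matrix,*
$$
Q\ \longrightarrow\ q_d\,\Pi+\frac{q_a}{K}\mathbf 1\mathbf 1^\top\qquad\text{in law}.
$$

So all units specialize at the same sample size and to the same degree. The only randomness left in the limit is the matching between student and teacher units.

### 4.2 Three is different

For $S\subset\{1,\dots,K\}$, let $P_S$ be the projection on the coordinates in $S$. Let $E_S$ be the span of the differences $e_l-e_{l'}$ with $l,l'\notin S$. An overlap that vanishes on $E_S$ does not distinguish between the units outside $S$.

**Theorem 4.2 (Partially specialized fixed points).** *Consider the model (1) with Gaussian weights, $K\ge3$ and $\alpha\ge19K$. Let $S\neq\emptyset$ and $k=K-|S|\ge2$.*

1. *The map $\mathsf{SE}$ has a fixed point $q^S\succeq\frac45P_S$ that vanishes on $E_S$. These $2^K-K-2$ fixed points are distinct, and none has the form (2).*
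2. *Let $P$ be the projection on $E_S$. There is $\lambda\le C\alpha/k^2$, with $C$ an absolute constant, such that for every $B\succeq0$,*
$$
P\,\mathsf{SE}(q^S+tB)\,P=t\lambda\,PBP+o(t)\qquad\text{as }t\downarrow0 .
$$

Suppose $|S|\le K/2$ and $19K\le\alpha<K^2/(4C)$, a range inside the hard phase predicted in [1]. Then $q^S$ is linearly stable against specialization of the remaining units. By Theorem 3.1, none of these states is optimal when $\alpha\notin\mathcal C$.

## 5 Proof of Theorem 3.1

### 5.1 Monotone gradients

Call a channel *regular* if it is bounded below by some $c>0$ and has bounded derivatives of all orders in $z$.

**Lemma 5.1.**

1. *The function $\psi$ is convex and $C^1$ on $\{r\succeq0\}$, and $2\nabla\psi$ is nondecreasing with values in $\mathcal S(\rho)$. The function $q\mapsto\frac12\operatorname{Tr}(rq)-\psi^*(q)$ has maximum $\psi(r)$. It is attained at $2\nabla\psi(r)$, and only there if $r\succ0$.*
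2. *The function $\Psi$ is $C^1$ on $\{0\preceq q\prec\rho\}$, and on all of $\mathcal S(\rho)$ for a regular channel. Its gradient is nondecreasing, and $2\nabla\Psi(q)=\mathbb E[gg^\top]$ with $g=\nabla_\omega\ln p_q(Y|\omega)$.*
3. *For every channel, $\Psi$ is a uniform limit of the functions $\Psi^\kappa$ of regular channels.*

*Proof.* (1) We use from [18] that $\psi$ is convex and $C^1$, with $2\nabla\psi=\mathbb E[\hat W_0\hat W_0^\top]$ and $\hat W_0=\mathbb E[W_0|Y_0]$. Increasing $r$ amounts to adding an observation, so monotonicity is the conditional Jensen inequality. Finally, $\frac12\operatorname{Tr}(rq)-\psi^*(q)\le\psi(r)$, with equality exactly when $r$ attains the supremum that defines $\psi^*(q)$.

(2) The derivative of $p_q$ in a direction $B$ is $-\frac12\operatorname{Tr}(B\nabla^2p_q)$, while the law of $\omega$ follows the forward heat equation. Differentiating $\Psi=\sum_y\mathbb E[p_q\ln p_q]$ gives the formula. For $q\preceq q'$, write $\omega'$ as $\omega$ plus an independent increment. Differentiating $p_q(y|\omega)=\mathbb E[p_{q'}(y|\omega')\,|\,\omega]$ gives $g=\mathbb E[g'|Y,\omega]$, and Jensen's inequality gives monotonicity.

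(3) Take
$$
P^\kappa_{\rm out}(y|z)=(1-\kappa)\,\mathbb E P_{\rm out}(y|z+\sqrt\kappa\,\xi)+\kappa/|\mathcal Y| .
$$
This converges to $P_{\rm out}$ in $L^1(\mathcal N(0,\rho))$ as $\kappa\to0$. So the labels can be coupled given $Z$ in such a way that $\mathbb P(Y\ne Y^\kappa)\to0$. By Fano's inequality, $|\Psi-\Psi^\kappa|\le H(Y|Y^\kappa)+H(Y^\kappa|Y)\to0$. ∎

In particular $\Phi_{\alpha,h}$ is upper semicontinuous, and maximizers exist.

**Lemma 5.2.** *Let $h\succ0$ and $q\in\mathcal M(\alpha,h)$. If the channel is regular, or if $q\prec\rho$, then $q=2\nabla\psi(r)$ with $r=h+2\alpha\nabla\Psi(q)$.*

*Proof.* Compare $q$ with $q+t(p-q)$, use the convexity of $\psi^*$, and let $t\downarrow0$. This shows that $q$ maximizes $p\mapsto\frac12\operatorname{Tr}(rp)-\psi^*(p)$. Since $r\succ0$, Lemma 5.1(1) applies. ∎

### 5.2 Spatially coupled profiles

In Sections 5.2 and 5.3 the channel is regular. A *profile* is a measurable map $u:\mathbb R\to\mathcal S(\rho)$, and profiles are ordered pointwise. Define
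$$
\mathcal Au(x)=\int_{x-1/2}^{x+1/2}u,\qquad \mathcal Ru=h+2\alpha\,\mathcal A\big[\nabla\Psi(\mathcal Au)\big],\qquad \mathcal Tu=2\nabla\psi(\mathcal Ru).
$$
The map $\mathcal T$ preserves order and commutes with translations. The next lemma says that a global maximizer survives in a long interval under either extreme boundary condition.

**Lemma 5.3.** *Let $h\succ0$, $\mathcal M(\alpha,h)=\{q\}$ and $b\in\{0,\rho\}$. For each interval $J$ of length $L>1$ there is a profile $u$ with $u=b$ off $J$ and $u=\mathcal Tu$ on $J$. Moreover, there are points $x_L$ such that $\mathcal Au(x_L)\to q$ as $L\to\infty$.*

*Proof.* Let $u_0=q$ on $J$ and $u_{k+1}=\mathcal Tu_k$ on $J$, with every $u_k$ equal to $b$ off $J$. By Lemma 5.2, the constant profile $q$ is fixed by $\mathcal T$. Hence $(u_k)$ decreases if $b=0$ and increases if $b=\rho$. Its limit $u$ satisfies $u=\mathcal Tu$ on $J$ by dominated convergence.

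Let $J^+$ and $J^-$ be $J$ enlarged and shrunk by $1/2$ at each end, and set
$$
\mathcal E(u)=\int_{J^+}\alpha\Psi(\mathcal Au)+\int_J\Big[\tfrac12\operatorname{Tr}(hu)-\psi^*(u)\Big].
$$
Because $\nabla\Psi$ is nondecreasing,
$$
\Psi(p')\ge\Psi(p)+\operatorname{Tr}\big(\nabla\Psi(p)(p'-p)\big)\qquad\text{whenever } p\preceq p'\text{ or }p'\preceq p .
$$
Consecutive profiles are comparable, and $\mathcal A$ is self-adjoint. Therefore
$$
\mathcal E(u_{k+1})-\mathcal E(u_k)\ge\int_J\Big[\tfrac12\operatorname{Tr}\big((\mathcal Ru_k)(u_{k+1}-u_k)\big)-\psi^*(u_{k+1})+\psi^*(u_k)\Big]\ge0,
$$
where the last step is Lemma 5.1(1). So $\mathcal E(u_k)\ge\mathcal E(u_0)\ge L\,\Phi_{\alpha,h}(q)-C$, with $C$ independent of $k$ and $L$.

Since $\psi^*$ is convex and nonnegative, $\int_J\psi^*(u_k)\ge\int_{J^-}\psi^*(\mathcal Au_k)$. The other integrands are bounded, so $\mathcal E(u_k)\le\int_{J^-}\Phi_{\alpha,h}(\mathcal Au_k)+C$. Upper semicontinuity and Fatou's lemma give
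$$
\int_{J^-}\Phi_{\alpha,h}(\mathcal Au)\ge L\,\Phi_{\alpha,h}(q)-2C .
$$
Thus $\Phi_{\alpha,h}(\mathcal Au(x_L))\ge\Phi_{\alpha,h}(q)-O(1/L)$ at some point $x_L$. As $q$ is the only maximizer, $\mathcal Au(x_L)\to q$. ∎

### 5.3 Sliding

**Proposition 5.4.** *Let $\alpha\le\alpha'$ and $0\prec h\prec h'$. If $\mathcal M(\alpha,h)=\{q\}$ and $\mathcal M(\alpha',h')=\{q'\}$, then $q\preceq q'$.*

*Proof.* Let $\mathcal R'$ and $\mathcal T'$ be the maps for $(\alpha',h')$. Take two disjoint intervals of length $L$. Apply Lemma 5.3 on the first with $(\alpha,h)$ and $b=0$ to get $u$. Apply it on the second with $(\alpha',h')$ and $b=\rho$ to get $v$. On the whole line,
$$
u\preceq\mathcal Tu,\qquad \mathcal T'v\preceq v,\qquad u\preceq v .
$$
The last inequality holds because at each point either $u=0$ or $v=\rho$.

Since $\nabla\Psi$ is bounded, $x\mapsto\mathcal Ru(x)$ is Lipschitz with a constant that does not depend on the profile. Also $\mathcal R'u\succeq\mathcal Ru+(h'-h)$. Hence there is $\eta>0$ such that $\mathcal Ru(x+s)\preceq\mathcal R'u(x)$ for all $x$ and all $|s|\le\eta$. For such $s$,
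$$
u(\cdot+s)\preceq(\mathcal Tu)(\cdot+s)\preceq\mathcal T'u\preceq\mathcal T'v\preceq v .
$$
The translate $u(\cdot+s)$ thus satisfies the same inequalities as $u$, and the step can be repeated. So $u(x)\preceq v(x')$ for all $x$ and $x'$. In particular $\mathcal Au(x_L)\preceq\mathcal Av(x'_L)$. Let $L\to\infty$. ∎

### 5.4 End of the proof

**Part 1.** If $q\in\mathcal M(\alpha,h)$, then $q/2$ is a subgradient of $f(\alpha,\cdot)$ at $h$. So for almost every $h$ the maximizer is unique and equals $2\nabla_hf$. Integrate Proposition 5.4 along almost every pair of segments with direction $B\succeq0$, and use the continuity of $f$. For a regular channel this gives
$$
f(\alpha,h+B)-f(\alpha,h)\le f(\alpha',h'+B)-f(\alpha',h')\qquad(\alpha\le\alpha',\ 0\preceq h\preceq h'). \tag{3}
$$
By Lemma 5.1(3), the inequality (3) holds for every channel.

Now let $q,q'$ be as in the statement, and let $0\preceq B\preceq h'-h$. Then
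$$
\tfrac12\operatorname{Tr}(Bq)\le f(\alpha,h+B)-f(\alpha,h)\le f(\alpha',h')-f(\alpha',h'-B)\le\tfrac12\operatorname{Tr}(Bq').
$$
Every small $B\succeq0$ is allowed, so $q\preceq q'$.

**Part 2.** Pick any $q_\epsilon\in\mathcal M(\alpha,h+\epsilon I)$. By part 1, these matrices decrease as $\epsilon\downarrow0$. They also dominate $\mathcal M(\alpha_0,h_0)$ whenever $\alpha_0\le\alpha$ and $0\preceq h_0\preceq h$. Their limit lies in $\mathcal M(\alpha,h)$ by upper semicontinuity. All the claims follow.

**Part 3.** The map $q\mapsto\Lambda q\Lambda^\top$ preserves $\mathcal S(\rho)$, $\Psi$, $\psi^*$ and the order. It is thus an order-preserving bijection of $\mathcal M(\alpha,0)$, and it fixes the greatest element.

**Part 4.** For $\alpha\notin\mathcal C$, every maximizer satisfies $\Psi(q)=\partial_\alpha f(\alpha,0)$, and hence $\psi^*(q)=\psi^*(q^\star)$. For Gaussian weights,
$$
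\psi^*(q)=-\tfrac12\operatorname{Tr}q-\tfrac12\ln\det(I-q). \tag{4}
$$
This is strictly increasing in each eigenvalue. Since $q\preceq q^\star$, we get $q=q^\star$. ∎

## 6 Discussion

Committee symmetry follows from a basic feature of Bayes-optimal learning: information about one hidden unit never hurts the estimation of another. The proof uses only the convexity of $\psi$ and the monotonicity of the two gradients. A mismatched student need not have this monotonicity, and our results say nothing about that case.

Theorem 3.1 also constrains other architectures. The range of $q^\star$ is an invariant subspace that grows with $\alpha$. It can therefore change at most as many times as $\mathbb R^K$ has irreducible components under the symmetry group.

Some questions remain open. We justify the ansatz behind the thresholds reported in [1], but not the large-$K$ expansion or the numerical values. We do not describe the posterior exactly at a first-order transition. It would also be interesting to know whether the states $q^S$ slow down sampling algorithms.

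# Supplementary material

## A The free entropy: proof of Proposition 3.3

We use an adaptive interpolation in the number of samples. The order-preserving paths and the proof of Lemma A.2(2) follow Reeves [13]. Theorem 3.1 takes the place of the convexity of $\Psi$.

Give the student $m$ samples and the side information $Y'=W^*h^{1/2}+Z'$, where $Z'$ is standard Gaussian. Let $\mathcal Z_n(m,h)$ be $\mathcal Z_n$ with the extra factor $\exp\operatorname{Tr}(Y'h^{1/2}w^\top-\frac12whw^\top)$ in the integrand, and let $\hat W$ be the posterior mean. Set
$$
f_n(m,h)=\tfrac1n\mathbb E\ln\mathcal Z_n(m,h),\qquad q_n(m,h)=\tfrac1n\mathbb E[\hat W^\top\hat W],
$$
$$
D_n(m,h)=n\big[f_n(m+1,h)-f_n(m,h)\big]=\mathbb E\sum_y\pi_y\ln\pi_y .
$$
As in Lemma 5.1, $f_n$ is convex in $h$ with gradient $q_n/2$. By Jensen's inequality, $q_n$ and $D_n$ are nondecreasing in $(m,h)$. Error terms below are uniform for bounded $m/n$ and $h$.

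### A.1 Concentration

**Lemma A.1.** *We have $\mathbb E|\ln\mathcal Z_n(m,h)-nf_n(m,h)|=o(n)$.*

*Proof.* First let the channel be regular. Changing one sample changes $\ln\mathcal Z_n$ by at most $\ln(1/c)$, and the gradient in $Y'$ is $\hat Wh^{1/2}$. The Efron–Stein and Gaussian Poincaré inequalities give $\mathbb E\operatorname{Var}(\ln\mathcal Z_n|W^*)=O(n)$.

The function $F(W^*)=\mathbb E[\ln\mathcal Z_n|W^*]$ is symmetric in the rows. Take an independent copy $\tilde W$. Empirical measures converge in quadratic Wasserstein distance, so its rows can be reordered to give $\mathbb E\|W^*-\tilde W\|^2=o(n)$. Use the same $X$ and $Z'$ for both teachers, and couple the labels maximally. On average, at most $Cm\|W^*-\tilde W\|/\sqrt n$ labels differ. Since $\ln\mathcal Z_n$ is convex in $Y'$,
$$
F(W^*)-F(\tilde W)\le C\big(\sqrt n+\mathbb E[\|\hat W\|\,|\,W^*]\big)\|W^*-\tilde W\| .
$$
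The right side has mean $o(n)$. The two terms on the left are i.i.d., so $\mathbb E|F-\mathbb EF|=o(n)$.

For a general channel, couple the label vectors $Y$ and $Y^\kappa$ as in Lemma 5.1(3). The law of $W^{*\top}X_\mu/\sqrt n$ tends to $\mathcal N(0,\rho)$ in total variation, so each label differs with small probability. We have $\mathcal Z_n(m,h)=\mathcal Z_n(0,h)\,\mathbb P(Y|X,Y')$. Bayes' rule then gives
$$
\ln\mathcal Z_n-\ln\mathcal Z_n^\kappa=\ln\mathbb P(Y|Y^\kappa,X,Y')-\ln\mathbb P(Y^\kappa|Y,X,Y').
$$
By Fano's inequality,
$$
\lim_{\kappa\to0}\limsup_{n\to\infty}\tfrac1n\mathbb E|\ln\mathcal Z_n-\ln\mathcal Z_n^\kappa|=0, \tag{5}
$$
which reduces the claim to the regular case. ∎

**Lemma A.2.** *Fix $\delta>0$ and let $\theta=\operatorname{Tr}[q_n(m,h+\delta I)-q_n(m,h)]$. The following bounds hold with $C$ independent of $\delta$ and $h$.*

1. *Let $B\in\mathbb R^{n\times K}$ be independent of $W^*$ given the data, with $\mathbb E\|B\|^2\le n\operatorname{Tr}\rho$. Then $\frac1n\mathbb E\|(W^*-\hat W)^\top B\|\le C\sqrt\theta+o(1)$.*
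2. *$\mathbb E\|\hat W^\top\hat W/n-q_n\|\le C\sqrt\theta+o(1)$.*
3. *For a regular channel, $|D_n-\Psi(q_n)|\le C\theta^{1/8}+o(1)$.*

*Proof.* (1) Reveal in addition $sW^*+\beta_s$, where $\beta$ is an independent Brownian motion. This is equivalent to raising $h$ to $h+sI$. Let $\hat W_s$ and $\Sigma_s$ be the posterior mean and the $nK\times nK$ posterior covariance. The filtering equation gives
$$
\int_0^\delta\mathbb E\|\Sigma_s\|^2ds=\mathbb E\|\hat W_\delta-\hat W\|^2=n\theta .
$$
Choose $s\le\delta$ with $\mathbb E\|\Sigma_s\|^2\le n\theta/\delta$. Given $B$ and the enlarged data, the second moment of $(W^*-\hat W_s)^\top B$ is at most $K\|\Sigma_s\|\|B\|^2$. Its expected norm is therefore $O(\delta^{-1/4}n^{3/4})$. Finally, $\mathbb E\|(\hat W_s-\hat W)^\top B\|\le Cn\sqrt\theta$ by Cauchy–Schwarz.

(2) Fix a unit vector $a\in\mathbb R^K$, and reveal instead $sW^*a+\beta_s$. Let $\hat u_s$ be the posterior mean of $W^*a$, and $\bar\beta$ the innovation Brownian motion. Itô's formula gives
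$$
\ln\mathcal Z_n(m,h+\delta aa^\top)-\ln\mathcal Z_n(m,h)=\frac12\int_0^\delta|\hat u_s|^2ds+\int_0^\delta\hat u_s\cdot d\bar\beta_s .
$$
The last term is $O(\sqrt n)$ in $L^2$. Also $\mathbb E|\hat u_s-\hat u_0|^2\le n\theta$, so $\mathbb E\big||\hat u_s|^2-|\hat u_0|^2\big|\le Cn\sqrt\theta$. Lemma A.1 now gives the bound for $|\hat u_0|^2=a^\top\hat W^\top\hat Wa$. Polarization finishes the proof.

(3) Let $w^1,w^2$ be independent posterior samples, and write $q=q_n$. Let $\Gamma$ be the Gram matrix of $(w^1,w^2,\hat W)/\sqrt n$. Each sample has the same joint law with the data as $W^*$. So (1), (2) and the law of large numbers give
$$
\mathbb E\|\Gamma-\Gamma_q\|\le C\sqrt\theta+o(1),\qquad \Gamma_q=\begin{pmatrix}\rho&q&q\\q&\rho&q\\q&q&q\end{pmatrix}.
$$
The projections $(z^1,z^2,\hat\omega)$ of a new input have conditional law $\mathcal N(0,\Gamma)$, and
$$
\mathbb E\big(\pi_y-p_q(y|\hat\omega)\big)^2=\mathbb E\prod_{j=1,2}\big(P_{\rm out}(y|z^j)-p_q(y|\hat\omega)\big).
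$$
The right side vanishes if $\Gamma$ is replaced by $\Gamma_q$. The integrand is Lipschitz, and the two Gaussian laws can be coupled within $L^2$ distance $C\|\Gamma-\Gamma_q\|^{1/2}$. So the left side is at most $C\theta^{1/4}+o(1)$. The claim follows by the same coupling, since $x\ln x$ is Lipschitz on $[c,1]$. ∎

### A.2 Interpolation

We prove that $f_n(M,h_0)\to f(\alpha,h_0)$ for every $h_0\succeq0$, where $M=\lfloor\alpha n\rfloor$. By (5) and Lemma 5.1(3), we may assume that the channel is regular. Put $p(m,h)=q^\star(m/n,h)$, and define
$$
\Delta_m(h)=f_n(m,h)-f(m/n,h),\qquad b_m(h)=2\int_0^1\nabla\Psi\big(tq_n(m,h)+(1-t)p(m,h)\big)\,dt,
$$
$$
\theta_m(h)=\operatorname{Tr}\big[(q_n+p)(m,h+\delta I)-(q_n+p)(m,h)\big].
$$
Lemma 5.1(1) gives $\Delta_0=0$. The matrix $b_m(h)\succeq0$ is bounded, and by Theorem 3.1 it is nondecreasing in $h$. By construction, $\Psi(q_n)-\Psi(p)=\frac12\operatorname{Tr}(b_m(q_n-p))$.

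Let $p'=p(m+1,h)$ and $p''=p(m,h+\delta I)$. Adding their two optimality inequalities gives $\frac\delta2\operatorname{Tr}(p'-p'')\le C/n$. Since $p'\succeq p$, we get $\|p'-p\|\le\theta_m(h)+o(1)$. The quantity $n[f(\frac{m+1}n,h)-f(\frac mn,h)]$ lies between $\Psi(p)$ and $\Psi(p')$. With Lemma A.2(3), this gives
$$
n[\Delta_{m+1}(h)-\Delta_m(h)]=\Psi(q_n)-\Psi(p)+O(\theta_m(h)^{1/8})+o(1).
$$
For large $n$ we have $b_m/n\preceq\delta I$. The monotonicity of $q_n$ and $p$ then gives
$$
n[\Delta_m(h+b_m/n)-\Delta_m(h)]=\tfrac12\operatorname{Tr}\big(b_m(q_n-p)\big)+O(\theta_m(h)).
$$
The main terms are equal, so
$$
n\big|\Delta_{m+1}(h)-\Delta_m(h+b_m(h)/n)\big|\le C\theta_m(h)^{1/8}+o(1). \tag{6}
$$

For $j=0,\dots,N$, define paths backwards by $h^j_M=h_0+j\delta I$ and $h^j_m=h^j_{m+1}+b_m(h^j_{m+1})/n$. Since $b_m$ is nondecreasing, $h_m^{j+1}\succeq h_m^j+\delta I$ for all $m$. Telescoping gives $\sum_{j<N}\theta_m(h^j_{m+1})\le2\operatorname{Tr}\rho$.

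Sum (6) along each path and average over $j<N$. Since $\Delta_M$ is Lipschitz, Jensen's inequality yields
$$
|\Delta_M(h_0)|\le CN\delta+CN^{-1/8}+o(1).
$$
Let $n\to\infty$, then $\delta\to0$, then $N\to\infty$. ∎

## B The posterior: proofs of Theorems 3.4 and 4.1

Write $q=q^\star(\alpha,0)$ and $m=\lfloor\alpha n\rfloor$.

**Step 1: vanishing side information.** Fix $\epsilon>0$. By Appendix A and convexity, the limit points of $q_n(m,\epsilon I)$ lie in $2\partial_hf(\alpha,\epsilon I)$, which is the convex hull of $\mathcal M(\alpha,\epsilon I)$. By Theorem 3.1 they lie between $q$ and $q^\star(\alpha,\epsilon I)$, and the latter tends to $q$ as $\epsilon\downarrow0$.

Apply Lemma A.2 with $h=\epsilon I$ and $\delta=\epsilon$, and let $\epsilon=\epsilon_n\to0$ slowly enough. Then $q_n(m,\epsilon_nI)\to q$, and the left sides of Lemma A.2(1) and (2) tend to zero. With this side information, the overlaps between distinct posterior samples therefore converge to $q$.

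**Step 2: prediction.** The Gaussian expectation of $\prod_jP_{\rm out}(y_j|z^j)$ is continuous in the covariance wherever the diagonal blocks are invertible. To see this, approximate each factor in $L^1$ by a continuous function. So Step 1 shows that all moments of the predictor $\pi^\epsilon$ with side information converge to those of $p_q(\cdot|\omega)$.

Now let $\alpha\notin\mathcal C$. Both $f_n(\cdot,\epsilon_nI)$ and $f_n(\cdot,0)$ are convex in the number of samples and converge to $f(\cdot,0)$, which is differentiable at $\alpha$. Their increments thus have the same limit, and
$$
\mathbb E\,\mathrm{KL}(\pi^\epsilon\|\pi)=D_n(m,\epsilon_nI)-D_n(m,0)\to0 .
$$
Pinsker's inequality proves Theorem 3.4(1).

**Step 3: the possible overlaps.** From now on $\rho=I$. Let $w^1=W^*$, and let $w^2=w$ be a sample from the unperturbed posterior. Give each of them its own independent side information of strength $\epsilon_n$, and let $\hat W^1,\hat W^2$ be the resulting posterior means. Apply Lemma A.2(1) to $w^1$ with $B=w^2$, and then to $w^2$ with $B=\hat W^1$. This gives $Q-\hat W^{1\top}\hat W^2/n\to0$.

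We also have $\hat W^{j\top}\hat W^j/n\to q$. So every subsequential limit in law of $Q$ has the form
$$
Q=q^{1/2}Mq^{1/2},
$$
where $M$ is a random contraction of $R=\operatorname{range}(q)$.

Let $T_k^y$ be the Hermite tensors of $P_{\rm out}(y|\cdot)$. Then $\bar T^y_k=(q^{1/2})^{\otimes k}T^y_k$ are those of $\bar p_y(v)=p_q(y|q^{1/2}v)$. We compute the limit of $\mathbb E\sum_y\pi_y^2$ in two ways, by Mehler's formula and by Step 2:
$$
\mathbb E\sum_{y,k}\frac1{k!}\langle\bar T_k^y,M^{\otimes k}\bar T_k^y\rangle=\sum_{y,k}\frac1{k!}\|\bar T_k^y\|^2 .
$$
Since $M$ is a contraction, this forces, almost surely,
$$
M^{\otimes k}\bar T_k^y=\bar T_k^y\qquad\text{for all }y,k. \tag{7}
$$
In particular, $M^\top M$ is the identity on the column space of each $\bar T_k^y$, viewed as a $K\times K^{k-1}$ matrix. Consider the condition

(N) there is no nonzero direction in $R$ along which all the $\bar p_y$ are constant.

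Under (N) these column spaces span $R$. Then $M$ is an orthogonal map of $R$, and by (7) it preserves every $\bar p_y$.

**Step 4: Gaussian weights.** By (4), all maximizers are $\prec I$. Lemma 5.2 with $h\downarrow0$ gives $q=r(I+r)^{-1}$, where $r=2\alpha\nabla\Psi(q)$. The Fisher information of $\bar p$ at a standard Gaussian point is therefore
$$
\sum_y\mathbb E\frac{\nabla\bar p_y\nabla\bar p_y^\top}{\bar p_y}=q^{1/2}\,2\nabla\Psi(q)\,q^{1/2}=\frac1\alpha\,q^2(I-q)^{-1}.
$$
This matrix is positive definite on $R$, so (N) holds. As $M$ preserves $\bar p$, it commutes with this matrix. It then commutes with $q$, because $x^2/(1-x)$ is injective on $[0,1)$. Hence $Q=qM$ and $QQ^\top=q^2$.

If $q\succ0$, then (7) becomes $M^{\otimes k}T_k^y=T^y_k$, so $M\in G$. The posterior is invariant under $w\mapsto w\Lambda$ for $\Lambda\in G$, so $M$ is Haar distributed. This proves Theorem 3.4. ∎

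**Step 5: the committee machine.** The form (2) and the monotonicity follow from Theorem 3.1.

The estimator $\hat w=n^{-1/2}\sum_\mu Y_\mu X_\mu$ satisfies $\mathbb E|\hat w|^2\le m+m^2/n$. It also satisfies $\mathbb E[\hat w\cdot W^*\mathbf 1]\ge cm$ for large $n$, because $\mathbb E[\varphi(Z)Z]$ is a positive multiple of $\mathbf 1$. So $\mathbf 1^\top q_n\mathbf 1$ is bounded away from zero, and Step 1 gives $q_d+q_a>0$.

If $q_d=0$, then $f(\alpha,0)/\alpha\le\Psi(\mathbf 1\mathbf 1^\top/K)<0$. Testing $\Phi_{\alpha,0}$ at $2\nabla\psi(sI)$ with $s$ large shows that $f(\alpha,0)/\alpha\to\Psi(I)=0$ as $\alpha\to\infty$. Hence $\alpha_{\rm spec}$ is finite.

Now let $\alpha\notin\mathcal C$. The case $k=1$ of (7) gives $M\mathbf 1=\mathbf 1$. If $q_d=0$, this already means that $Q=q$.

If $q_d>0$, then $q$ is invertible. The function $\varphi$ jumps across an open part of each coordinate hyperplane, and is locally constant off these hyperplanes. So it is constant along no direction, and (N) holds. Thus $M$ is orthogonal and fixes $\mathbf 1$, so it commutes with $q$. By (7) it preserves $\varphi$, and therefore permutes the coordinate hyperplanes. A signed permutation that fixes $\mathbf 1$ is a permutation. It is uniform because the posterior is exchangeable in the hidden units. ∎

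## C Partial specialization: proof of Theorem 4.2

For Gaussian weights, $\mathsf{SE}(q)=r(I+r)^{-1}$ with $r=\alpha\,\mathbb E[gg^\top]$. This map preserves order on $\{0\preceq q\prec I\}$.

**A lower barrier.** Take $q=\frac45P_S$. For $l\in S$ let $\tau(\omega_l)=\mathbb E[\operatorname{sign}Z_l|\omega_l]$, which is an odd function. Let $\chi=\tau'-\mathbb E\tau'$, which is even and centred. Gaussian integration gives
$$
\mathbb E\chi^2=\frac2\pi\Big(\frac1{\sqrt{1-(4/5)^2}}-1\Big)=\frac4{3\pi}.
$$
The function $\bar\varphi(\omega)=\mathbb E[Y|\omega]$ is the multilinear extension of the majority, evaluated at the conditional means of the signs. It satisfies $\mathbb E[Yg|\omega]=\nabla\bar\varphi$.

For $j\ne l$, the derivative $\partial_j\bar\varphi$ is affine in $\tau(\omega_l)$, so it is orthogonal to $\chi(\omega_l)$. For $j=l$ we get $\mathbb E[\chi(\omega_l)\partial_l\bar\varphi]=\iota\,\mathbb E\chi^2$, where
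$$
\iota=\mathbb E[Y\operatorname{sign}Z_1]=\frac1K\,\mathbb E\Big|\sum_l\operatorname{sign}Z_l\Big|\ge\frac1{\sqrt{2K}}
$$
by the sharp Khinchin inequality [20].

For $v\in\mathbb R^K$, apply Cauchy–Schwarz to $v\cdot g$ and $Y\sum_{l\in S}v_l\chi(\omega_l)$. This gives $\mathbb E[gg^\top]\succeq\iota^2\,\mathbb E\chi^2\,P_S$. Since $\alpha\ge19K>6\pi K$, we get $r\succeq4P_S$. Hence $\mathsf{SE}(q)\succeq q$.

**An upper barrier.** Take $q=(1-\eta)I$ with $\eta$ small. Given $\omega$, the signs are independent, and each has mean Fisher information $O(\eta^{-1/2})$. The label is a function of the signs, so
$$
r\preceq C\alpha\eta^{-1/2}I\preceq(\eta^{-1}-1)I .
$$
Hence $\mathsf{SE}(q)\preceq q$.

**The fixed point.** The iterates of $\mathsf{SE}$ started at $\frac45P_S$ therefore increase to a fixed point $q^S\prec I$.

Suppose that $q$ is invariant under permutations of $S^c$ and vanishes on $E_S$. Then these permutations fix $\omega$ almost surely, and so they fix $g$. Thus $\mathsf{SE}(q)$ has the same two properties, and in the limit so does $q^S$.

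It follows that $q^S(e_l-e_{l'})=0$, for $l\ne l'$, exactly when both $l$ and $l'$ lie outside $S$. This proves part 1.

**Stability.** Let $H=\nabla^2_\omega\ln p_q(Y|\omega)$. Along $q^S+tB$, the score $g$ is a martingale with quadratic variation $\int HBH\,dt$, by Itô's formula. So the derivative of $r$ at $t=0$ is $\alpha\,\mathbb E[HBH]$, as in [19].

At $q^S$, the matrix $H$ commutes with the permutations of $S^c$. Hence $HP=\gamma P$ for a scalar $\gamma$, and differentiating the Gaussian density gives
$$
(k-1)\gamma=\mathbb E\big[\,|PZ|^2-(k-1)\,\big|\,Y,\omega\big].
$$
Since $(I+r)^{-1}P=P$, the expansion in part 2 holds with $\lambda=\alpha\,\mathbb E\gamma^2$.

It remains to bound $\gamma$. Let $z\in\mathbb R^k$ be the coordinates of $Z$ outside $S$. Put $\sigma_l=\operatorname{sign}z_l$, $s=\sum_lz_l$ and $\ell=\sum_l|z_l|$. The pair $(Y,\omega)$ is independent of $z$ given $(\sigma,s)$. By Jensen's inequality, it suffices to bound the conditional expectation given $(\sigma,s)$.

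The vector field $\zeta_l=z_l-s|z_l|/\ell$ is tangent to the level sets of $s$ and to the faces of every orthant. Gaussian integration by parts thus gives $\mathbb E[\zeta\cdot z-\operatorname{div}\zeta\,|\,\sigma,s]=0$. Since $|PZ|^2=|z|^2-s^2/k$, this reads
$$
\mathbb E\big[|PZ|^2-(k-1)\,\big|\,\sigma,s\big]=\mathbb E\Big[\frac s\ell\sum_l\big(z_l|z_l|-\sigma_l\big)+\frac{s^2}{\ell^2}-\frac{s^2}k\,\Big|\,\sigma,s\Big].
$$
Both $s$ and $\sum_l(z_l|z_l|-\sigma_l)$ are $O(\sqrt k)$ in $L^4$. Moreover $|s|\le\ell$, and $\mathbb P(\ell<k/2)\le e^{-ck}$. So the right side is bounded in $L^2$ by an absolute constant, and $\mathbb E\gamma^2\le C/k^2$. ∎

## D Parity machine for $K=2$: the order of the optimizations

Theorem 3.1 of [1] gives the free entropy as $\sup_r\inf_qf_{\rm RS}$. Its proof uses the convexity of $\Psi$, asserted in Lemma A.6 there.

Consider the parity machine $Y=\operatorname{sign}(Z_1Z_2)$ with Gaussian weights, to which [1] applies the formula. One coordinate alone carries no information on the label, so
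$$
\Psi(0)=\Psi(e_1e_1^\top)=\Psi(e_2e_2^\top)=-\ln2<\Psi(cI)\qquad(c>0). \tag{8}
$$
Thus $\Psi$ is not convex.

**Proposition D.1.** *For this model and $\alpha\in(\pi^2/4,\,2.49]\setminus\mathcal C$, we have $\sup_r\inf_qf_{\rm RS}<\lim\frac1n\mathbb E\ln\mathcal Z_n$.*

*Proof.* Exchanging the two units and flipping the sign of one are symmetries. By Theorem 3.1, the unique maximizer is $cI$ for some $c$.

A sign with mean $t$ has entropy between $(1-t^2)\ln2$ and $\ln2-t^2/2$. At $q=xI$, the conditional mean of $Y$ has second moment $(\frac2\pi\arcsin x)^2$. With $d(x)=-x-\ln(1-x)$ and $\alpha\le2.49$, this gives
$$
\frac{2\alpha}{\pi^2}\arcsin^2x-d(x)\ \le\ \Phi_{\alpha,0}(xI)-\Phi_{\alpha,0}(0)\ \le\ 0.7\arcsin^2x-d(x).
$$
The left side is positive for small $x>0$, since $\alpha>\pi^2/4$. The right side is negative at $x=\frac12$. Its Taylor coefficients of order at least three are negative, because $j\binom{2j}j4^{-j}\ge\frac34$ for $j\ge2$. So it stays negative on $[\frac12,1)$. Hence $0<c<\frac12$.

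Let $\check\Psi$ be the convex envelope of $\Psi$. Taking $p=2\nabla\psi(r)$ for each $r$ shows that
$$
\sup_r\inf_qf_{\rm RS}\le\sup_p\big[\alpha\check\Psi(p)-\psi^*(p)\big]\le f(\alpha,0).
$$
Suppose that the last inequality is an equality. Then a maximizing sequence converges to $cI$. This is an interior point, where $\check\Psi$ is continuous, so $\check\Psi(cI)=\Psi(cI)$. But $cI$ is a convex combination of $0$, $e_1e_1^\top$ and $e_2e_2^\top$, which contradicts (8). ∎

This does not affect the numerical method of [1], which selects the state evolution fixed point with the largest potential. At such fixed points, $f_{\rm RS}$ and $\Phi_{\alpha,0}$ coincide.
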